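# First-Order Accuracy of Langevin MCMC on Manifolds under a Ricci Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the geometric Euler–Maruyama scheme with stepsize $\delta$ for a diffusion with Lipschitz, distant-dissipative drift on a Riemannian manifold. Cheng, Zhang and Sra proved a 1-Wasserstein error of $\tilde O(\delta^{1/2})$, with constants polynomial in a bound on the sectional curvature. We prove an error of $\tilde O(\delta)$, in both Wasserstein and total variation distance, and our only global curvature assumption is a Ricci lower bound. The drift need not be a gradient, and it may be replaced by an unbiased estimate with bounded noise. The chain starts from a point. The curvature near that point restricts the first step and otherwise enters only logarithmically. The iteration complexity improves from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$, which is optimal in $\epsilon$ for this scheme up to logarithms.

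## 1 Introduction

Let $(M,g)$ be a complete connected $d$-dimensional Riemannian manifold without boundary, and let $\beta$ be a smooth vector field. Consider the diffusion
$$dy(s)=\beta(y(s))\,ds+dB^g_s,\tag{1.1}$$
with generator $\mathcal A=\frac12\Delta+\langle\beta,\nabla\cdot\rangle$. We want to sample from its invariant law $\pi$. If $\beta=-\frac12\nabla h$, then $\pi$ is the Gibbs law proportional to $e^{-h}d\mathrm{vol}$. For other drifts there is usually no formula for $\pi$.

Langevin MCMC runs the chain
$$x_{k+1}=\mathrm{Exp}_{x_k}\big(\delta\,\tilde\beta_k(x_k)+\sqrt\delta\,\zeta_k\big).\tag{1.2}$$
Here $\zeta_k$ is a standard Gaussian vector in $T_{x_k}M$, and $\tilde\beta_k$ is $\beta$ or an unbiased estimate of it. Cheng, Zhang and Sra [1, Theorem 1] showed that, with exact drift, $\tilde O(\epsilon^{-2})$ steps give 1-Wasserstein error $\epsilon$.

### Why ask for a Ricci bound only?

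The mixing rate of (1.1) depends on curvature only through a Ricci lower bound. Sectional curvature enters [1] when nearby geodesics are compared by Jacobi field estimates. Such comparisons fail under a Ricci bound alone. We show that the algorithm nevertheless remains accurate, and to a higher order than [1] establishes.

## 2 Overview of Contributions

**The first contribution** is a discretization bound of order $\delta$ (Proposition 1). It compares the chain and the diffusion at randomized times, in total variation, from any initial law with finite Fisher information and fourth moment.

The closest first-order result on manifolds is due to Bharath, Lewis, Sharma and Tretyakov [2]. They treat compact manifolds, potentials of class $C^{3,\varepsilon}$ and smooth test functions, and they do not track constants. Zhan and Sugiyama [3] prove strong order $1/2$ on submanifolds of bounded geometry.

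In Euclidean space, Mou et al. [4] used Fisher information to reach first order under additional smoothness of the drift. For strongly convex potentials with only a Lipschitz gradient, first-order Wasserstein bias is due to Pedrotti and Whalley [5]. Paulin and Whalley [6] extended it to stochastic gradients.

**The second contribution** is the main result, Theorem 1. It replaces $\delta^{1/2}$ by $\delta$ in the long-time bound of [1, Theorem 1], adds total variation, and removes the global assumptions on the curvature tensor and its derivative. As in [1], the drift is a general vector field. In comparison, Gatmiry and Vempala [7] assume exact Brownian increments. Jiang [8] obtains logarithmic dependence on $\epsilon$ for a Metropolized walk, which requires density evaluations, a warm start, and bounds on the curvature tensor and its derivative.

**The third contribution** is that the same theorem covers stochastic drifts without convexity. Theorem 2 of [1] gives order $\delta^{1/2}$ for stochastic drifts in 2-Wasserstein distance. It assumes dissipativity at all distances, and its constants depend on the derivative of the curvature.

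We borrow several classical ideas:

- integrating Bochner's Hessian bound along the geodesic flow, as in Colding [9];
- the Aubin–Nitsche duality argument for finite elements [10];
- the Bakry–Émery computation for Fisher information [11];
- Davies' exponential weights [12] and Doeblin's coupling argument;
- the count of preimages of the exponential map in [13].

## 3 Preliminaries: Assumptions and Notation

**Assumption 1.** $\mathrm{Ric}\ge-L_{\rm Ric}\,g$. We put $K=\max(L_{\rm Ric},0)$.

**Assumption 2** (distant dissipativity [1]). There are $m>K/2$, $q\ge-L_{\rm Ric}/2$ and $\mathcal R\ge0$ such that any $x,y$ are joined by a minimizing geodesic $\gamma:[0,1]\to M$ with
$$\langle\beta(y),\gamma'(1)\rangle-\langle\beta(x),\gamma'(0)\rangle\le\begin{cases}-m\,\mathrm d(x,y)^2,&\mathrm d(x,y)\ge\mathcal R,\\ q\,\mathrm d(x,y)^2,&\mathrm d(x,y)<\mathcal R.\end{cases}$$

**Assumption 3.** $|\nabla_v\beta|\le L|v|$ for all tangent vectors $v$, and $\beta(x^*)=0$ for some $x^*$. The random fields $\tilde\beta_k$ are jointly measurable, i.i.d. and independent of the Gaussian noise. They satisfy $\mathbb E\tilde\beta_k=\beta$ and $|\tilde\beta_k-\beta|\le\sigma$.

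Write $r=\mathrm d(\cdot,x^*)$. Let $P_s$ be the semigroup of (1.1) and $Q$ the kernel of (1.2). We identify densities with measures and write $\rho(f)=\int f\,d\rho$. The total variation norm is $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$, and $\|\cdot\|_2$ is the norm of $L^2(\mathrm{vol})$. The Fisher information is $I(\rho)=4\|\nabla\sqrt\rho\|_2^2$. Hessians carry the Hilbert–Schmidt norm.

Eberle's argument [14] (see [1, Lemma 3]) gives
$$W_1(\mu P_s,\nu P_s)\le Ae^{-\alpha s}W_1(\mu,\nu),\tag{3.1}$$
where
$$A=2e^{(q+L_{\rm Ric}/2)\mathcal R^2/2},\qquad \alpha=\min\Big\{1,\ \frac{m-L_{\rm Ric}/2}{8A},\ \frac1{A\mathcal R^2}\Big\}.$$
The underlying Kendall–Cranston coupling needs no sectional curvature bound [15, §2.3]. In particular $\pi$ exists.

**Constants.** Fix a starting point $x_0$, a number of steps $N\ge1$, and stepsizes $0<\delta_0\le\delta\le1$. The first step uses $\delta_0$ and all later steps use $\delta$. Set
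$$\Theta=2+d+K+L+\sigma+\mathcal R+m+\tfrac1m+A+\tfrac1\alpha+r(x_0)+\log\tfrac N{\delta_0}.$$
The letter $C$ denotes a positive quantity bounded by a universal power of $\Theta$. The letter $c$ and the notation $O(\cdot)$ involve only numerical constants.

We need three more facts about the diffusion.

First, $\mathrm{Ric}-2\nabla\beta\ge-(K+2L)g$, so the reverse Poincaré inequality [15, §2.3] gives
$$\|\nabla P_sf\|_\infty\le C(1+s^{-1/2})\|f\|_\infty.\tag{3.2}$$

Second, every $x\ne x^*$ has a minimizing geodesic to $x^*$ whose unit initial velocity $e$ satisfies
$$-\langle\beta(x),e\rangle\le(m+L)\mathcal R-mr(x).\tag{3.3}$$
Off the cut locus $e=-\nabla r$, and $\Delta r\le(d-1)/r+\sqrt{Kd}$. There we obtain $\mathcal Ar^4\le C-mr^4$ and $\mathcal A\cosh r\le e^C-\cosh r$. The cut locus contributes a nonpositive term to Itô's formula for $r$ [16, §3.5]. Hence
$$\rho P_s(r^4)\le\rho(r^4)+C,\qquad\pi(e^r)\le e^C.\tag{3.4}$$

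Third, (3.1), (3.4) and the case $s=1$ of (3.2) imply
$$\|\rho P_s-\pi\|\le C(1+\rho(r))e^{-\alpha s}\qquad(s\ge0).\tag{3.5}$$

### 3.1 An example: convex hypersurfaces

Let $M$ be the boundary of a smooth convex body, with intrinsic diameter less than $D$. Any drift satisfying Assumption 3 then satisfies Assumption 2 with $L_{\rm Ric}=0$, $\mathcal R=D$, $q=L$ and $m=1$. These constants are uniform over all such bodies, while the sectional curvature is not uniformly bounded. For instance, rounding a cube in $\mathbb R^3$ at scale $a$ creates curvature of order $a^{-2}$.

## 4 The Discretization Error at Randomized Times

For $\theta\in(0,1]$ put $\varepsilon=\delta/\theta$ and define the Markov kernels
$$J=\frac1\theta\int_0^\infty e^{-s/\theta}P_s\,ds,\qquad J_\delta=\sum_{k\ge0}\frac{\varepsilon}{(1+\varepsilon)^{k+1}}Q^k.$$
They are the resolvents $(1-\theta\mathcal A)^{-1}$ and $(1-\theta(Q-1)/\delta)^{-1}$.

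**Proposition 1.** *There is a universal $p_0$ such that, for every probability density $\rho$ and every $n\ge1$,*
$$\|\rho J_\delta^n-\rho J^n\|\le\big(\Theta+n+\theta^{-1}+I(\rho)+\rho(r^4)\big)^{p_0}\,\delta.$$

### Proof sketch

A first-order expansion normally uses four derivatives of a test function $f$. A Ricci bound controls only two, and only in $L^2$. Invariance of the Liouville measure lets us put two derivatives on $Jf$ and two on $\rho J$.

The remaining errors are increments of $z=J_\delta f-Jf$ along geodesics. Both kernels are Markov, so $z$ is bounded. We can therefore apply the same expansion to $z^2$ and close an energy estimate. This requires neither reversibility nor pointwise information about $\rho J$. The full proof is in Appendix B.

## 5 Convergence of Langevin MCMC

Choose $r_0\in(0,1]$ such that the sectional curvatures on $B(x_0,r_0)$ have absolute value at most $r_0^{-2}$. Such a radius exists at every point of every manifold.

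**Theorem 1.** *There is a universal $p$ with the following property. Suppose that Assumptions 1–3 hold, that $\delta\le\Theta^{-p}$, and that $\delta_0\le r_0^2\,\Theta^{-p}$. Then*
$$W_1(\mathrm{Law}(x_N),\pi)+\|\mathrm{Law}(x_N)-\pi\|\le\Theta^{p}\big(e^{-\alpha N\delta/11}+\delta\big).$$

The proof is in Appendix D.

### Discussion of Theorem 1

**Iteration complexity.** Take $\delta$ proportional to $\epsilon$ up to logarithms, and $N\delta=11\alpha^{-1}\log(2\Theta^p/\epsilon)$ up to rounding. This gives error $\epsilon$ in $\tilde O(\epsilon^{-1})$ steps. The dependence on $1/r_0$ is polylogarithmic.

If the sectional curvature is bounded in absolute value by $L_R$, as in [1], we may take $\delta_0=\delta$ whenever $\delta\le\Theta^{-p}/(1+L_R)$. The algorithm is then exactly that of [1], and $L_R$ does not appear in the error bound.

**Optimality.** Take $M=\mathbb R$, $\beta(x)=-x/2$, $x_0=1$, exact drift and $\delta_0=\delta\le1$. Then $x_N$ is Gaussian with mean $a=(1-\delta/2)^N$ and variance $(1-a^2)/(1-\delta/4)$, while $\pi=\mathcal N(0,1)$. A small Wasserstein error $\epsilon$ forces $a\le\epsilon$, and then $\delta=O(\epsilon)$. So $N\ge c\,\epsilon^{-1}\log(1/\epsilon)$ steps are necessary.

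**Scope.** By (3.1), Theorem 1 also bounds the distance from $x_N$ to $y(N\delta)$ at large times. It does not recover the short-time tracking bound of [1]. We have not optimized $p$ or the factor $1/11$. Our stepsize threshold, unlike that of [1], depends polynomially on $A$ and $1/\alpha$. Smoothness of $\beta$ is used only qualitatively.

### 5.1 Proof sketch

Entropy dissipation brings any bounded, localized density close to one of moderate Fisher information. Proposition 1 and (3.5) then bring it close to $\pi$. Repeating this argument on the uncoupled mass shows that the chain forgets its initial law geometrically. We may therefore compute its long-time law from one convenient regular start, where Proposition 1 gives error of order $\delta$.

---

# Appendices

Appendix A collects estimates for the geodesic flow. Appendix B proves Proposition 1. Appendix C gives tail and regularity bounds for the chain, and Appendix D proves Theorem 1.

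## A Integration over Geodesics

Put $t=\sqrt\delta$. Multiply $\mathrm{vol}$ by a constant so that $\mathrm{vol}\,B(x^*,1)=1$.

Identify $(x,v)\in TM$ with the geodesic $\gamma(s)=\mathrm{Exp}_x(sv)$. Let $\mathfrak m$ be the measure on $TM$ given by $\mathrm{vol}$ in $x$ and the standard Gaussian law in $v$. By Liouville's theorem and conservation of $|v|$, it is invariant under time shifts and time reversal of $\gamma$. We use this invariance throughout.

For a function $\Phi$ on $TM$ or on $M$, write $\Phi_s$ for its value at time $s$ along $\gamma$, and put $X\Phi=\partial_s\Phi_s|_{s=0}$. For $u$ on $M$, the function $X^2u=\nabla^2u(v,v)$ has Gaussian mean $\Delta u$ and second moment $2|\nabla^2u|^2+(\Delta u)^2$. Taylor's formula reads
$$u_t-u_0-t(Xu)_0=\int_0^t(t-s)(X^2u)_s\,ds.\tag{A.1}$$

A step of (1.2) ends at $\gamma(t)$, where $v=\zeta+t\tilde\beta(x)$. Relative to the standard Gaussian law, this velocity has density
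$$\kappa(x,v)=\mathbb E\exp\big(t\langle\tilde\beta(x),v\rangle-\delta|\tilde\beta(x)|^2/2\big).$$
Put $b=|\beta|+\sigma$ and $w=(1+|v|)^2e^{|v|/\sqrt d}$. The weight $w$ is constant along geodesics, and each fixed Gaussian moment of $w$ is at most $C$. Wherever $tb\le d^{-1/2}$,
$$\kappa\le w,\qquad|\kappa-1-t\langle\beta,v\rangle|\le\delta b^2w,\qquad\kappa\ge e^{-4}\ \text{ if }|v|\le\sqrt d+2.\tag{A.2}$$

The first lemma says that one-step increments control all shorter increments.

**Lemma 1.** *Let $\omega\ge0$ be continuous on $M$, with minimum $\omega_{\min}$ and maximum $\omega_{\max}$ on $\gamma([0,t])$. For measurable $z,z'$ on $M$ and $0\le s\le t$,*
$$\int\omega_{\min}(z_s-z_0)^2d\mathfrak m\le C\int_{|v|\le\sqrt d+2}\omega_{\max}(z_t-z_0')^2d\mathfrak m.$$

*Proof.* Call the integral on the right $D$. Let $\mathfrak m_1$ be the Liouville measure on the unit tangent bundle, with fibers of mass one. For a unit vector $e$ at $x$, write $z[a]=z(\mathrm{Exp}_x(tae))$, and put
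$$E(a)=\Big(\max_{0\le a'\le a}\omega[a']\Big)(z[a]-z'[0])^2.$$
The density of $|v|$ is at least $c$ on $[\sqrt d,\sqrt d+2]$. Hence $\int\int_{\sqrt d}^{\sqrt d+2}E(a)\,da\,d\mathfrak m_1=O(D)$.

For $\tau\in[0,1]$ we have $\omega[a](z[a+\tau]-z[a])^2\le2E(a+\tau)+2E(a)$. The $\mathfrak m_1$-integral of the left side does not depend on $a$. Averaging over $a\in[\sqrt d,\sqrt d+1]$ gives
$$\int\omega[0](z[\tau]-z[0])^2d\mathfrak m_1=O(D)\qquad(0\le\tau\le1).$$
Now fix $|v|$ and cut $\gamma([0,s])$ into $\lceil|v|\rceil$ equal pieces, each of length at most $t$. By Cauchy–Schwarz and invariance, the left side of the lemma is $O(D\,\mathbb E\lceil|v|\rceil^2)=O(dD)$. ∎

**Lemma 2.** *Suppose $F\in L^2(\mathrm{vol})$ and $\int(F_s-F_0)^2d\mathfrak m\le D$ for all $s\in[0,t]$. Then $G=(1-\delta\Delta)^{-1}F$ satisfies*
$$\|F-G\|_2^2+\delta\|\nabla G\|_2^2\le CD.$$

*Proof.* Let $u\in C_c^\infty$. Integrating (A.1) against $F_0$ and using time reversal gives
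$$\frac\delta2\langle F,\Delta u\rangle=-\frac12\int(F_t-F_0)(u_t-u_0)\,d\mathfrak m+\int_0^t(t-s)\int(F_s-F_0)(X^2u)_s\,d\mathfrak m\,ds.$$
Bochner's formula gives $\|\nabla^2u\|_2^2\le\|\Delta u\|_2^2+K\|\nabla u\|_2^2$. Therefore
$$\delta|\langle F,\Delta u\rangle|\le C\sqrt D\,\big(t\|\nabla u\|_2+\delta\|\Delta u\|_2\big).$$
Since $C_c^\infty$ is a core for $\Delta$ on a complete manifold [17], we may take $u=G$. The left side is then $\delta\|\nabla G\|_2^2+\delta^2\|\Delta G\|_2^2$, and $F-G=-\delta\Delta G$. ∎

## B Proof of Proposition 1

Until the last step, $\rho$ is a smooth probability density with $I(\rho)+\rho(r^4)<\infty$. The letter $B$ denotes a quantity bounded by a universal power of $\Theta+\theta^{-1}+I(\rho)+\rho(r^4)$.

Fix $f\in C_c^\infty$ with $|f|\le1$, and put $u=Jf$ and $\omega=\rho J$. By elliptic regularity these are smooth solutions of
$$u-\theta\mathcal Au=f,\qquad\tfrac12\Delta\omega-\mathrm{div}(\omega\beta)=(\omega-\rho)/\theta.\tag{B.1}$$
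The strong maximum principle gives $\omega>0$, so we write $\omega=e^{-\psi}$. By (3.2) and (3.4), we have $|\nabla u|\le C\theta^{-1/2}$ and $\omega(b^4)\le B$.

### B.1 Second derivatives

**Lemma 3.** *We have $I(\omega)\le I(\rho)+C\theta$ and*
$$\omega\big(|\nabla^2\psi|^2+|\nabla\psi|^4+|\nabla^2u|^2\big)\le B.$$

*Proof.* Put $Y=|\nabla\psi|^2$. For $j\ge1$ let $\chi=\min(1,(2-r/j)_+)$, and set
$$a_j=\omega(\chi^4|\nabla^2\psi|^2),\qquad y_j=\omega(\chi^4Y^2).$$
Integration by parts gives
$$y_j=\omega\big(\mathrm{div}(\chi^4Y\nabla\psi)\big)\le(\sqrt d+2)\sqrt{a_jy_j}+4y_j^{3/4}.$$
Thus $y_j\le C(a_j+1)$.

The equation for $\omega$ says that
$$\Delta\psi=Y+2\langle\beta,\nabla\psi\rangle-2\,\mathrm{div}\beta-\tfrac2\theta(1-\rho/\omega).$$
Substitute this into Bochner's formula for $\frac12\Delta Y$, multiply by $\omega$, and use (B.1) once more. The result is
$$\begin{aligned}\mathrm{div}\Big(\omega\big(\tfrac12\nabla Y-\tfrac12Y\nabla\psi-Y\beta\big)\Big)={}&\omega\Big(|\nabla^2\psi|^2+\mathrm{Ric}(\nabla\psi,\nabla\psi)+2\langle\nabla_{\nabla\psi}\beta,\nabla\psi\rangle-2\langle\nabla\mathrm{div}\beta,\nabla\psi\rangle\Big)\\&+\theta^{-1}\big(\omega Y+\rho Y+2\langle\nabla\rho,\nabla\psi\rangle\big).\end{aligned}$$
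Integrate against $\chi^4$ and bound the terms as follows.

- After integration by parts and Hölder's inequality, the left side is at most $Cj^{-1}(a_j+1+\omega(b^2))$.
- The terms containing $\mathrm{Ric}$ and $\nabla_{\nabla\psi}\beta$ contribute at least $-C\sqrt{a_j+1}$.
- The next term equals $2\int\mathrm{div}\beta\;\mathrm{div}(\chi^4\omega\nabla\psi)$. Since $|\mathrm{div}\beta|\le Ld$, its absolute value is at most $C\sqrt{a_j+1}$.
- Finally, $\rho Y+2\langle\nabla\rho,\nabla\psi\rangle\ge-4|\nabla\sqrt\rho|^2$.

For large $j$ we obtain $\frac12a_j+\theta^{-1}\omega(\chi^4Y)\le\theta^{-1}I(\rho)+C$. Letting $j\to\infty$ proves the claims about $I(\omega)$ and $\psi$.

For $u$, integrate Bochner's formula against $\eta^2$, where $\eta=\chi\sqrt\omega$. Integration by parts and Young's inequality give
$$\int\eta^2|\nabla^2u|^2\le4\int\eta^2(\Delta u)^2+\int(6|\nabla\eta|^2+2K\eta^2)|\nabla u|^2.$$
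The right side is at most $B$, because $\Delta u=2(u-f)/\theta-2\langle\beta,\nabla u\rangle$. ∎

### B.2 Two expansions

For bounded measurable $z$ define
$$\mathcal S(z)=\sup_{0\le s\le t}\int\omega_0(z_s-z_0)^2d\mathfrak m,\qquad\mathcal E(z)=\int(\omega\kappa)_0(z_t-z_0)^2d\mathfrak m.$$

**Lemma 4.** *If $|z|\le4$, then*
$$\mathcal S(z)\le B\big(\mathcal E(z)+\delta^2\big),\tag{B.2}$$
$$\big|\omega(Qz-z)-\varepsilon(\omega-\rho)(z)\big|\le B\delta\big(\sqrt{\mathcal S(z)}+\delta\big),\tag{B.3}$$
$$\big|\omega\big(z\,(Qu-u-\delta\mathcal Au)\big)\big|\le B\delta\big(\sqrt{\mathcal S(z)}+\delta\big).\tag{B.4}$$

*Proof.* **Step 1: Exceptional geodesics.** Let
$$\Omega=\{tb_0\le d^{-1/2},\ \omega_{\max}\le2\omega_{\min}\}.$$
If $\omega_{\max}>2\omega_{\min}$, then $\omega_{\max}^{1/4}\le7\int_0^t|X\omega^{1/4}|_s\,ds$. By Hölder's inequality,
$$\omega_{\max}\le Ct^3|v|^4\int_0^t(\omega|\nabla\psi|^4)_s\,ds.$$
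On the rest of $\Omega^c$ we have $\omega_{\max}\le2d^2\delta^2(\omega b^4)_0$. Lemma 3 therefore gives
$$\int_{\Omega^c}\omega_{\max}\,w\,d\mathfrak m\le B\delta^2,\qquad\int_{\Omega^c}(\omega\kappa)_0\,d\mathfrak m\le B\delta^2.\tag{B.5}$$
The second bound follows from the first where $tb_0\le d^{-1/2}$, and from Markov's inequality elsewhere. Lemma 1, (A.2) and (B.5) now imply (B.2).

**Step 2: Expanding the density.** Define
$$\Phi^1=X^2\omega,\qquad\Phi^2=X(\omega\langle\beta,v\rangle),\qquad\Phi^3=\omega(\kappa-1-t\langle\beta,v\rangle)/\delta.$$
Their Gaussian means are $\Delta\omega$, $\mathrm{div}(\omega\beta)$ and $0$. Taylor expansion about time $s\in[0,t]$ gives
$$(\omega\kappa)_0=(\omega+\Psi^s)_s+\int_0^s(a\Phi^1_a-t\Phi^2_a)\,da+\delta\Phi^3_0,\tag{B.6}$$
where $\Psi^s=t\omega\langle\beta,v\rangle-sX\omega$ is odd in $v$. Lemma 3 and (A.2) give
$$\int\frac{(\Phi^1)^2+(\Phi^2)^2+\mathbf 1_{\{tb\le d^{-1/2}\}}(\Phi^3)^2}{\omega}\,d\mathfrak m\le B,\qquad\int\frac{(\Psi^s)^4}{\omega^3}\,d\mathfrak m\le B\delta^2.\tag{B.7}$$
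On the remaining region,
$$\int_{tb>d^{-1/2}}\delta|\Phi^3|\,d\mathfrak m\le\omega\big((2+tb)\mathbf 1_{\{tb>d^{-1/2}\}}\big)\le B\delta^2.\tag{B.8}$$

**Step 3: Proof of (B.3).** Integrate (B.6), with $s=t$, against $z_t$. The odd term vanishes. Subtracting the Gaussian means and using (B.1), we find
$$\omega(Qz-z)-\varepsilon(\omega-\rho)(z)=\int_0^t\!\!\int(a\Phi^1-t\Phi^2)_0(z_{t-a}-z_0)\,d\mathfrak m\,da+\delta\int\Phi^3_0(z_t-z_0)\,d\mathfrak m.$$
Cauchy–Schwarz, (B.7) and (B.8) give (B.3).

**Step 4: Proof of (B.4).** Put $H=X^2u$. It is even in $v$, and $\int\omega w^2H^2d\mathfrak m\le B$ by Lemma 3. The velocity has mean $t\beta$, so
$$\omega\big(z(Qu-u-\delta\langle\beta,\nabla u\rangle)\big)=\int(\omega\kappa z)_0\big(u_t-u_0-t(Xu)_0\big)\,d\mathfrak m.$$
The last bracket has absolute value at most $Bt|v|$. Also $\int\omega\kappa|v|^4d\mathfrak m\le B$. By Hölder's inequality and (B.5), the set $\Omega^c$ contributes at most $Bt(\delta^2)^{3/4}=B\delta^2$. By (A.1), it remains to show that for $0\le s\le t$,
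$$\Big|\int_\Omega(\omega\kappa z)_0H_s\,d\mathfrak m-\omega(z\Delta u)\Big|\le B\big(\sqrt{\mathcal S(z)}+\delta\big).$$

On $\Omega$, the values of $\omega$ along $\gamma([0,t])$ are within a factor two of one another, and $\kappa_0\le w$. We make three replacements, each estimated by Cauchy–Schwarz.

1. Replace $z_0$ by $z_s$. This costs at most $B\sqrt{\mathcal S(z)}$.
2. Replace $(\omega\kappa)_0$ by $(\omega+\Psi^s)_s$. By (B.6) and (B.7), this costs at most $B\delta$.
3. Extend the integral from $\Omega$ to $TM$. Since $|\omega+\Psi^s|\le2\omega+(\Psi^s)^2/\omega$, (B.5) and (B.7) bound the cost by $B\delta$.

What remains is $\int(\omega+\Psi^s)zH\,d\mathfrak m$. By parity it equals $\omega(z\Delta u)$. ∎

### B.3 The energy estimate

Let $z=J_\delta f-u$. Then $|z|\le2$, and the two resolvent equations give
$$\varepsilon z-(Qz-z)=Qu-u-\delta\mathcal Au.\tag{B.9}$$
Multiply by $2\omega z$ and integrate:
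$$2\varepsilon\,\omega(z^2)+\mathcal E(z)=\omega\big(Q(z^2)-z^2\big)+2\,\omega\big(z(Qu-u-\delta\mathcal Au)\big).$$
Apply (B.3) to $z^2$, noting that $\mathcal S(z^2)\le16\mathcal S(z)$, and apply (B.4) to $z$. This yields
$$\varepsilon(\omega+\rho)(z^2)+\mathcal E(z)\le B\delta\big(\sqrt{\mathcal S(z)}+\delta\big).$$
Together with (B.2), it gives $\mathcal S(z)\le B\delta^2$.

Now integrate (B.9) against $\omega$. By (B.3), the left side is within $B\delta^2$ of $\varepsilon\rho(z)$. By (B.4) applied to the constant function $1$, the right side has absolute value at most $B\delta^2$. Hence $|\rho(z)|\le B\delta$. Taking the supremum over $f$ gives
$$\|\rho J_\delta-\rho J\|\le B\delta.$$

For general $n$, use
$$\rho J_\delta^n-\rho J^n=\sum_{j<n}\rho J^j(J_\delta-J)J_\delta^{n-1-j}.$$
Markov kernels contract total variation. Lemma 3 gives $I(\rho J^j)\le I(\rho)+Cn$, and (3.4) gives $\rho J^j(r^4)\le\rho(r^4)+C$. This proves the proposition for smooth $\rho$.

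In general, approximate $\sqrt\rho$ by $C_c^\infty$ functions in $H^1\cap L^2(r^4\mathrm{vol})$, square and normalize them, and pass to the limit. ∎

## C Tail Bounds and Regularization

Put $\lambda=d+\sqrt{Kd}+2$. For $S\ge1$, let $\mathcal P(S)$ be the set of probability densities with
$$\|\rho\|_\infty+\|e^{\lambda r}\rho\|_2\le e^S.$$
Bishop–Gromov comparison gives $\mathrm{vol}\,B(x^*,a)\le e^{(\lambda-2)a}$ for $a\ge1$. Hence $\|e^{(1-\lambda)r}\|_2\le e^\lambda$, and
$$\rho(e^r)\le e^{S+\lambda}\qquad(\rho\in\mathcal P(S)).\tag{C.1}$$

### C.1 The chain with truncated drift

Fix $R\ge1$ and put $\chi=\min(1,(2-r/R)_+)$. Let $\hat Q$ and $\hat\kappa$ be the kernel and velocity density obtained by replacing $\tilde\beta$ with $\chi\tilde\beta$. The mean drift $\hat\beta=\chi\beta$ is $3L$-Lipschitz. By (3.3), it satisfies $\langle\hat\beta,\nabla r\rangle\le C$ almost everywhere.

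In this subsection we assume that $t(2LR+\sigma)\le d^{-1/2}$, and that $\delta\le1/C$ for a sufficiently large $C$. The constants $C$ do not depend on $R$. The bounds (A.2) hold everywhere for the truncated chain.

With $\eta=\chi(\tilde\beta-\beta)$ we can write
$$\hat\kappa=e^{t\langle\hat\beta,v\rangle-\delta|\hat\beta|^2/2}\;\mathbb E\,e^{t\langle\eta,v-t\hat\beta\rangle-\delta|\eta|^2/2}.$$
By Jensen's inequality and Hoeffding's lemma, the logarithm of the second factor has absolute value at most $C\delta(1+|v|^2)$. The Lipschitz bound controls the change of the first factor along geodesics. Thus
$$|\log\hat\kappa_s-\log\hat\kappa_0|\le C\delta(1+|v|^2)\qquad(|s|\le t).\tag{C.2}$$

The density of $\rho\hat Q$ is the Gaussian mean of $(\rho\hat\kappa)_{-t}$. Since $\hat\kappa$ has Gaussian mean one, (C.2) gives
$$\mathrm{vol}\,\hat Q\le(1+C\delta)\,\mathrm{vol}.\tag{C.3}$$

**Lemma 5.** *There is a constant $1\le C_1\le C$ such that $\rho\in\mathcal P(S)$ implies $\rho\hat Q^k\in\mathcal P(S+1+C_1k\delta)$.*

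*Proof.* The supremum norm is controlled by (C.3). For the weighted norm, consider the bounded, positivity-preserving operator $TF=e^{\lambda r}\big((e^{-\lambda r}F)\hat Q\big)$ on $L^2(\mathrm{vol})$. For $F\ge0$,
$$\langle F,TF\rangle=\int F_0F_t\,\hat\kappa_0\,e^{\lambda(r_t-r_0)}d\mathfrak m.$$
Put $D=\int\hat\kappa_0(F_t-F_0)^2d\mathfrak m$. By (C.3),
$$\int F_0F_t\hat\kappa_0\,d\mathfrak m\le(1+C\delta)\|F\|_2^2-D/2.$$
Use $e^y\le1+y+y^2e^{|y|}$ with $y=\lambda(r_t-r_0)$. Since $|y|\le\lambda t|v|$, the last term contributes at most $C\delta\|F\|_2^2$. The linear term contributes
$$\lambda\int_0^t\int F_0F_t\,\hat\kappa_0\,\langle\nabla r,v\rangle_s\,d\mathfrak m\,ds.$$
In the inner integral, replace $F_0F_t$ by $F_s^2$. By Lemma 1 with $\omega=1$, this costs at most $C\sqrt D\|F\|_2$. Then replace $\hat\kappa_0$ by $\hat\kappa_s$. By (C.2), this costs at most $C\delta\|F\|_2^2$. What remains is
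$$t\int F^2\langle\hat\beta,\nabla r\rangle\,d\mathrm{vol}\le Ct\|F\|_2^2.$$
Altogether,
$$\langle F,TF\rangle\le(1+C\delta)\|F\|_2^2-D/2+Ct\sqrt D\|F\|_2\le(1+C\delta)\|F\|_2^2.$$

For complex $F$ we have $|\langle F,TF\rangle|\le\langle|F|,T|F|\rangle$. So the numerical radius $\mathrm w(T)=\sup_{\|F\|_2=1}|\langle F,TF\rangle|$ is at most $1+C\delta$. Berger's power inequality $\mathrm w(T^k)\le\mathrm w(T)^k$ [18], together with $\|T^k\|\le2\mathrm w(T^k)$, finishes the proof. ∎

**Lemma 6.** *If $\rho\in\mathcal P(S)$, there are $1\le k\le\lceil1/\delta\rceil$ and $G\in H^1(M)$ with*
$$\big\|(\rho\hat Q^k)^{1/2}-G\big\|_2^2+\delta\|\nabla G\|_2^2\le CS\delta.$$

*Proof.* Let $\mathcal H(\nu)=\int\nu\log\nu$, and let $\nu$ and $\nu'=\nu\hat Q$ be consecutive iterates. Integrate the inequality $(\sqrt a-\sqrt{a'})^2\le a\log(a/a')-a+a'$, with $a=\nu_0$ and $a'=\nu'_t$, against $\hat\kappa_0\,d\mathfrak m$. By (C.3),
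$$\int\hat\kappa_0\big(\sqrt{\nu'_t}-\sqrt{\nu_0}\big)^2d\mathfrak m\le\mathcal H(\nu)-\mathcal H(\nu')+C\delta.$$
Initially $\mathcal H(\rho)\le S$. For the iterates under consideration, Gibbs' inequality, Lemma 5 and (C.1) give
$$\mathcal H(\nu)\ge-2\lambda\nu(r)-\log\int e^{-2\lambda r}d\mathrm{vol}\ge-CS.$$
So in one of the first $\lceil1/\delta\rceil$ steps the entropy drops by at most $CS\delta$. At that step apply Lemma 1 with $\omega=1$, $z=\sqrt{\nu'}$ and $z'=\sqrt\nu$, and then apply Lemma 2. ∎

### C.2 The first step and a crude moment bound

Put $\xi=e^{-9\Theta}$, so that $\xi\le(\delta/N)^9$.

**Lemma 7.** *Under the hypotheses of Theorem 1 with $p$ large enough:*

1. *Conditioned on an event of probability at least $1-\xi$ determined by the first step, $x_1$ has a density $\rho^1\in\mathcal P(C)$.*
2. *$\mathbb E\,r(x_N)^2\le CN^2$.*

*The constants $C$ do not depend on $p$.*

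*Proof.* Let $V$ be the first tangent step and put $a=r_0/3$. The condition on $\delta_0$ ensures that $\delta_0b(x_0)\le a/2$ and $a\ge\sqrt{\delta_0}$. It also gives
$$\mathbb P(|V|\ge a)\le2^{d/2}e^{-a^2/(16\delta_0)}\le\xi.$$
We condition on $|V|<a$.

By Rauch comparison, $\mathrm{Exp}_{x_0}$ is a local diffeomorphism on the tangent ball $B(0,3a)$, with Jacobian in $[2^{-d},2^d]$. Suppose $y$ has $j$ preimages in $B(0,a)$. For any $y'\in B(x_0,a)$, lift a minimizing geodesic from $y$ to $y'$, starting at each preimage. By Gauss's lemma the lifts stay in $B(0,3a)$. By uniqueness of lifts, their endpoints are distinct. The area formula therefore gives $j\,\mathrm{vol}_gB(x_0,a)\le4^d$, where $\mathrm{vol}_g$ is the unnormalized volume.

The density of $V$ is at most $\delta_0^{-d/2}$, so
$$\|\rho^1\|_\infty\le2\cdot8^d\,\delta_0^{-d/2}\,\frac{\mathrm{vol}_gB(x^*,1)}{\mathrm{vol}_gB(x_0,a)}\le e^C.$$
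The last inequality uses Bishop–Gromov comparison at $x_0$. Since $\rho^1$ is supported in $\{r\le r(x_0)+1\}$, the weighted $L^2$ bound follows. This proves the first claim.

For the second, let $V$ be a step from $x$ and put $y(s)=\mathrm{Exp}_x(sV)$ for $s\in[0,1]$. Then
$$|V|\le\delta Lr(x)+\sigma+|\zeta|,\qquad|y'(s)-\delta\beta(y(s))|\le\sigma+|\zeta|+\delta L|V|.$$
Use the first variation formula, (3.3), and $r(y(s))\ge r(x)-|V|$. They bound the upper right derivative of $r(y(s))$ by
$$-\delta mr(x)+\delta(m+L)(\mathcal R+|V|)+\sigma+|\zeta|.$$
Since $\delta(m+L)L\le m$, this is at most $C(1+|\zeta|)$. The same bound holds with $\delta_0$ in place of $\delta$. Summing over the steps proves the claim. ∎

## D Proof of Theorem 1

**Step 0: Choice of constants.** Let $\rho^0$ be the probability density proportional to $e^{-2\lambda r}$. Then $\rho^0\in\mathcal P(C)$ and $I(\rho^0)=4\lambda^2$. By (C.1), $\rho^0(r^4)\le C$. Put
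$$\ell=\lceil10\Theta\rceil,\qquad n_1=\Big\lceil\frac{10\log S}{\alpha\delta}\Big\rceil,\qquad N_1=\ell n_1.$$
Here $S$ is a universal power of $\Theta$, chosen so large that:

- $\rho^0,\rho^1\in\mathcal P(S/4)$;
- $S$ exceeds $\Theta^2$, $\lambda$, $\log\pi(e^r)$ and the constant in (3.5);
- the following two inequalities hold:
$$\ell\,(1+\log S+C_1n_1\delta)\le S/4,\qquad2S^{-\ell}+4N_1e^{-S}\le\xi.\tag{D.1}$$

This is possible because $n_1\delta\le11\Theta\log S$ and $1/\delta\le e^\Theta$.

Take $R=4S$ in Appendix C. The exponent $p$ is chosen last, so $\delta$ may be assumed smaller than any fixed power of $1/S$. The kernels $Q$ and $\hat Q$ agree on $\{r\le4S\}$. By Lemma 5 and (C.1), for $\rho\in\mathcal P(S)$ and $k\le N_1$,
$$\rho\hat Q^k(r>4S)\le e^{-S},\qquad\|\rho Q^k-\rho\hat Q^k\|\le2N_1e^{-S}=O(S^{-2}).\tag{D.2}$$

We also record two facts about the resolvents. First, $J_\delta^n=\mathbb E\,Q^\tau$, where $\tau$ is a sum of $n$ independent geometric variables, with
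$$\mathbb E(\tau\delta)=n\theta,\qquad\mathrm{Var}(\tau\delta)=n\theta(\theta+\delta).$$
Second, averaging (3.5) over a Gamma-distributed time gives
$$\|\rho J^n-\pi\|\le S(1+\rho(r))(1+\alpha\theta)^{-n}\le S(1+\rho(r))e^{-\alpha n\theta/2}.\tag{D.3}$$

**Step 1: One round of mixing.** We claim that
$$\|\rho\hat Q^{n_1}-\pi\|\le1/S\qquad\text{for all }\rho\in\mathcal P(S).\tag{D.4}$$

Take $k$ and $G$ from Lemma 6, and put $\rho^\sharp=(\chi G)^2/\|\chi G\|_2^2$. This density is supported in $\{r\le8S\}$. By Lemma 6 and (D.2),
$$I(\rho^\sharp)\le CS,\qquad\|\rho Q^k-\rho^\sharp\|=O(S^{-2}).$$

We first show that $\rho^\sharp Q^i$ varies slowly with $i$. For $f\in C_c^\infty$ with $|f|\le1$, integration by parts gives
$$|\rho^\sharp(Jf-f)|=\theta|\rho^\sharp(\mathcal AJf)|\le C\sqrt\theta\,\big(\sqrt{I(\rho^\sharp)}+\rho^\sharp(|\beta|)\big).$$
Choose $\theta=\theta_0$, a fixed negative power of $S$, so that this is at most $S^{-2}$. By Proposition 1, the measure $\nu=\rho^\sharp J_\delta$ satisfies $\|\nu-\rho^\sharp\|\le2S^{-2}$. The resolvent equation gives $\|\nu Q-\nu\|\le2\delta/\theta_0$. Hence
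$$\|\rho^\sharp Q^i-\rho^\sharp Q^j\|\le4S^{-2}+2|i-j|\delta/\theta_0.\tag{D.5}$$

Next put $T=(n_1-k)\delta$, so that $8\alpha^{-1}\log S\le T\le S$. Take $n=\lceil S^6\theta_0^{-2}\rceil$ and now use $\theta=T/n$. Then $\mathbb E\tau=n_1-k$ and $\mathrm{Var}(\tau\delta)\le2T^2/n$. Each of the three quantities
$$\|\rho^\sharp Q^{n_1-k}-\rho^\sharp J_\delta^n\|,\qquad\|\rho^\sharp J_\delta^n-\rho^\sharp J^n\|,\qquad\|\rho^\sharp J^n-\pi\|$$
is $O(S^{-2})$, by (D.5), Proposition 1 and (D.3) respectively. With (D.2), the left side of (D.4) is $O(S^{-2})$. This proves (D.4), since $S$ is large.

**Step 2: Forgetting the initial law.** Let $\rho,\rho'\in\mathcal P(S/2)$. By (D.4), their images under $\hat Q^{n_1}$ have a common part of mass $1-1/S$. Remove it and multiply both remainders by $S$. This produces two probability densities. By Lemma 5, their class parameter has grown by at most $1+\log S+C_1n_1\delta$.

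By (D.1) we can repeat this $\ell$ times without leaving $\mathcal P(S)$. Thus
$$\|(\rho-\rho')\hat Q^{jn_1}\|\le2S^{-j}\qquad(j\le\ell).\tag{D.6}$$
Use (D.1), (D.2) and contraction of total variation to return to $Q$:
$$\|(\rho-\rho')Q^k\|\le\begin{cases}2Se^{-\alpha k\delta/11}+\xi,&k<N_1,\\ \xi,&k\ge N_1.\end{cases}\tag{D.7}$$

**Step 3: Locating the long-time law.** Put $\rho_*=\rho^0\hat Q^{N_1}\in\mathcal P(S/2)$. Apply (D.6) to $\rho^0$ and $\rho^0\hat Q$, and use (D.2). This gives
$$\|\rho_*Q-\rho_*\|\le\xi,\qquad\|\rho^0Q^k-\rho_*\|\le k\xi\quad(k\ge N_1).\tag{D.8}$$

Take $\theta=1$ and $n=\lceil5S\rceil$. Each geometric summand $\tau_1$ of $\tau$ satisfies
$$\mathbb E\,e^{-\delta\tau_1}=\frac{\delta}{1+\delta-e^{-\delta}}\le\frac23.$$
Since $N_1\delta\le S$, we get $\mathbb P(\tau<N_1)\le e^S(2/3)^n\le\delta$. Then (D.8) gives
$$\|\rho^0J_\delta^n-\rho_*\|\le2\delta+\xi n/\delta\le C\delta.$$
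Proposition 1 gives $\|\rho^0J_\delta^n-\rho^0J^n\|\le C\delta$. Since $\alpha n/2\ge\Theta\ge\log(1/\delta)$, (D.3) gives $\|\rho^0J^n-\pi\|\le C\delta$. Therefore
$$\|\rho_*-\pi\|\le C\delta.\tag{D.9}$$

**Step 4: Conclusion.** Let $\mu=\mathrm{Law}(x_N)$. By Lemma 7, $\|\mu-\rho^1Q^{N-1}\|\le2\xi$. Apply (D.7) to $\rho^1$ and $\rho_*$, and then use (D.8) and (D.9):
$$\|\mu-\pi\|\le2Se^{-\alpha(N-1)\delta/11}+(N+2)\xi+C\delta\le C\big(e^{-\alpha N\delta/11}+\delta\big).$$

We also have $\mu(r>4S)\le5N\xi$. For $N-1\le N_1$ this follows from (D.2). For larger $N$ it follows from (D.7), (D.8) and $\rho_*(r>4S)\le e^{-S}$. Kantorovich duality, Lemma 7 and $\pi(e^r)\le e^S$ now give
$$W_1(\mu,\pi)\le\int r\,d|\mu-\pi|\le4S\|\mu-\pi\|+CN\sqrt{N\xi}+e^{-S}.$$
The last two terms are at most $C\delta$, because $\xi\le(\delta/N)^9$ and $e^{-S}\le\delta$. Since $S$ and every $C$ are bounded by universal powers of $\Theta$, a sufficiently large universal $p$ proves the theorem. ∎
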